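# A short proof of the flux linearization theorem for 1-d scalar conservation laws with one shock

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider entropy solutions of a 1-d scalar conservation law with flux $f+\varepsilon g$, where $f$ and $g$ are of class $C^2$. Assume that, for each small $\varepsilon\ge0$, the solution is Lipschitz continuous outside a single shock. A theorem of Castro and Zuazua states that these solutions form a regular variation, whose generalized tangent vector solves the linearized system. We give a short proof of this theorem. On each side of the shock the change of flux shears the graph of the solution, and conservation of mass then gives the displacement of the shock. Convexity is not needed, the shock may be sonic, and no bound uniform in $\varepsilon$ is assumed. The derivative of the flux identification functional follows. We also show that the single-shock assumption for $\varepsilon>0$ cannot be dropped in general, and that it is automatic when the unperturbed shock is strictly admissible.

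**Keywords:** Flux identification; 1-d scalar conservation laws; Generalized tangent vectors; Characteristics; Sonic shocks.

## 1 Introduction

Gradient methods for the control of conservation laws require derivatives of discontinuous solutions. Since a perturbation moves the shocks, these derivatives do not exist in $L^1$. They are replaced by the generalized tangent vectors of Bressan and Marson [4], which record the change of the profile and the displacement of the shock separately.

This article concerns the equation

$$
\partial_t u+\partial_x(f(u))=0\quad\text{in }\mathbb R\times(0,T),\qquad u(\cdot,0)=u^0, \tag{1.1}
$$

where $u^0\in BV(\mathbb R)\cap L^\infty(\mathbb R)\cap L^1(\mathbb R)$ is fixed and the flux varies. In the flux identification problem one minimizes

$$
J(f)=\frac12\int_{\mathbb R}|u(x,T)-u^d(x)|^2\,dx \tag{1.2}
$$

for a given target $u^d\in L^2(\mathbb R)$.

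The alternating descent method of Castro and Zuazua [5] rests on a linearization theorem for solutions with one shock, Theorem 4.2 of that paper. Its proof occupies an appendix of about eleven pages. It iterates estimates over short time intervals, proves the $L^1$ convergence of the space derivatives, identifies a weak limit through the weak formulation, and then upgrades the convergence. A separate computation ([5, Theorem 4.3]) makes the tangent vector explicit.

We prove both results without any of these steps. For the flux $f+\varepsilon g$, the characteristic that carries the value $k$ is displaced by exactly $\varepsilon t g'(k)$. Thus the profiles on each side of the shock satisfy

$$
v_\varepsilon(x)=v\big(x-\varepsilon t\,g'(v_\varepsilon(x))\big).
$$

Expanding this identity gives the variation of the profile. The only remaining unknown is the position of the shock, and conservation of the total mass determines it. The point that needs care is that no steep wave absorbed by the original shock should survive in the perturbed solution. We settle this by comparing the intervals of initial points that the two shocks absorb.

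The closest earlier work, besides [5], is the following. Perturbations of the initial datum are treated in [4] for systems, and in [2], [3], [13] for scalar laws with convex flux. In [11], smooth dependence of a shock on parameters is obtained for convex fluxes and smooth monotone data, through differential equations for its two traces. The recent paper [7] derives the equations for tangent vectors in several dimensions, assuming that the regular variation exists.

Our tools are classical. Locating a shock by conservation of mass is the equal-area rule (see [14]), and Ulbrich [13] also uses a conservation argument to differentiate shock positions. The mass balance between two characteristics appears, for instance, in [9]. Extending the two sides of a solution across the shock is a standard device, used in [8]. The explicit formulas are those of [5]. The contribution here is the proof, including the comparison of absorbed intervals, which covers sonic shocks.

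Section 2 states the theorem, and section 3 recalls the method of characteristics. Section 4 contains the proof, and section 5 applies it to $J$. Conclusions are drawn in section 6. The Appendix, which the proof does not use, gives a condition under which the perturbed solutions have a single shock.

## 2 Linearization in the presence of a shock

Throughout, $f,g\in C^2(\mathbb R)$ and $f_\varepsilon=f+\varepsilon g$. The direction $g$ is called $\delta f$ in [5]. We denote by $u_\varepsilon$ the entropy solution of (1.1) with flux $f_\varepsilon$. The subscript $\varepsilon$ marks all objects associated with $u_\varepsilon$, and it is dropped when $\varepsilon=0$.

We work with the following hypothesis on an entropy solution.

**(H)** There is $\varphi\in C^1([0,T])$ such that $u$ is Lipschitz continuous on each of the sets
$$Q^\pm=\{(x,t):\ 0\le t\le T,\ \pm(x-\varphi(t))>0\},$$
and its traces $u^\pm(t)$ on $\Sigma=\{x=\varphi(t)\}$ are different for every $t\in[0,T]$.

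In [5] this is required on a longer interval $[0,T+\tau]$, which we do not need. We write $\varphi^0=\varphi(0)$ and $[u]=u^+-u^-$, and similarly for other jumps.

We use three classical facts.

1. The entropy solution exists and is unique in $L^\infty\cap C([0,T];L^1(\mathbb R))$. It satisfies $|u|\le\|u^0\|_{L^\infty}$ and $\int u(x,t)\,dx=\int u^0\,dx$ (see [10], [6]).

2. A function with the regularity in (H) is an entropy solution if and only if it solves the equation a.e. and satisfies the Rankine–Hugoniot and Oleinik conditions (see [6]),
$$
\varphi'[u]=[f(u)],\qquad \frac{f(k)-f(u^-)}{k-u^-}\ge\varphi'\quad\text{for $k$ strictly between $u^-$ and $u^+$}. \tag{2.1}
$$
These imply $f'(u^-)\ge\varphi'\ge f'(u^+)$.

3. Lucier's estimate [12] holds, with the maximum taken over $|k|\le\|u^0\|_{L^\infty}$:
$$
\|u_\varepsilon(\cdot,t)-u_{\varepsilon'}(\cdot,t)\|_{L^1}\le t\,|\varepsilon-\varepsilon'|\,TV(u^0)\max|g'(k)|. \tag{2.2}
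$$
We only need the continuity in $\varepsilon$ that it provides.

Let $\chi_{p,q}=\mathbf 1_{\{x<q\}}-\mathbf 1_{\{x<p\}}$ be the signed characteristic function of the interval from $p$ to $q$.

**Definition 2.1** ([4], [5]). *A continuous path $\varepsilon\in[0,\varepsilon_0]\mapsto(w_\varepsilon,p_\varepsilon)\in L^1(\mathbb R)\times\mathbb R$ starting at $(w,p)$ is a regular variation if $w_\varepsilon$ has a single jump, at $p_\varepsilon$, and is Lipschitz continuous on each side of it with a constant independent of $\varepsilon$. It generates the tangent vector $(\delta w,\delta p)\in L^1(\mathbb R)\times\mathbb R$ if*
$$
\big\|w_\varepsilon-w-\varepsilon\,\delta w+[w]\,\chi_{p,\,p+\varepsilon\delta p}\big\|_{L^1}=o(\varepsilon).
$$

As in the statement and the proof of [5, Theorem 4.2], the component $\delta w$ is only required to be integrable.

The linearized system is

$$
\begin{cases}
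\partial_t\delta u+\partial_x\big(f'(u)\delta u+g(u)\big)=0 &\text{in }Q^-\cup Q^+,\\[2pt]
\dfrac{d}{dt}\big([u]\,\delta\varphi\big)=\big[(f'(u)-\varphi')\delta u+g(u)\big] &\text{in }(0,T),\\[4pt]
\delta u(\cdot,0)=0,\qquad\delta\varphi(0)=0.
\end{cases} \tag{2.3}
$$

This is system (4.27) of [5], where $\frac d{dt}[u]$ is written as $\varphi'[\partial_xu]-[f'(u)\partial_xu]$. Since $\partial_xu$ and $\delta u$ need not have traces, we understand it in the weak sense, as in the Appendix of [5]. That is, for all $\psi\in C_c^\infty(\mathbb R\times[0,T))$,

$$
\int_0^T\!\!\int_{\mathbb R}\Big(\delta u\,\partial_t\psi+\big(f'(u)\delta u+g(u)\big)\partial_x\psi\Big)dx\,dt=\int_0^T[u]\,\delta\varphi\,\frac d{dt}\psi(\varphi(t),t)\,dt. \tag{2.4}
$$

The following result contains Theorems 4.2 and 4.3 of [5].

**Theorem 2.1** *Let $f,g\in C^2(\mathbb R)$, and assume that $u_\varepsilon$ satisfies (H), with shock curve $\varphi_\varepsilon$, for every sufficiently small $\varepsilon\ge0$. Define*
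$$
\delta u=-t\,\partial_x(g(u))\quad\text{in }Q^-\cup Q^+,\qquad \delta\varphi(t)=t\,\frac{[g(u)]}{[u]}. \tag{2.5}
$$
*Then:*

*(a) For every $t\in[0,T]$, the path $(u_\varepsilon(\cdot,t),\varphi_\varepsilon(t))$ is a regular variation generating the tangent vector $(\delta u(\cdot,t),\delta\varphi(t))$. Moreover, $\varphi_\varepsilon(t)=\varphi(t)+\varepsilon\,\delta\varphi(t)+o(\varepsilon)$.*

*(b) The pair $(\delta u,\delta\varphi)$ is the unique solution of (2.3) in $C([0,T];L^1(\mathbb R)\times\mathbb R)$.*

**Remark 2.1** The assumption on $u_\varepsilon$ is the one under which [5] works. There $(u_\varepsilon,\varphi_\varepsilon)$ is assumed to solve the single-shock system (4.25), and the proof starts by taking $u_\varepsilon$ piecewise Lipschitz.

This assumption does not follow from (H) for $u$ alone, even on a longer time interval. Take $f=0$, $g(k)=k^2/2$ and $u^0(x)=(1-x)\mathbf 1_{(0,1)}(x)$. Then $u=u^0$ satisfies (H) for all times. However, for $0<\varepsilon t<1$, the function $u_\varepsilon(\cdot,t)$ is continuous and has slope $1/(\varepsilon t)$ on $(0,\varepsilon t)$, so it gives no regular variation. In the Appendix we show that the assumption does follow from (H) for $u$ when the shock is strictly admissible, for instance when $f''>0$.

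## 3 Characteristics

For a solution satisfying (H), set

$$
\begin{aligned}
X(y,t)&=y+tf'(u^0(y)), & Y(x,t)&=x-tf'(u(x,t)),\\
a(t)&=\varphi(t)-tf'(u^-(t)), & b(t)&=\varphi(t)-tf'(u^+(t)).
\end{aligned}
$$

The functions $a$ and $b$ are continuous, and $a(0)=b(0)=\varphi^0$. The next lemma shows that $[a(t),b(t)]$ is the set of initial points absorbed by the shock up to time $t$. If the left endpoint of such an interval equals $\varphi^0$, we evaluate $u^0$ and $X$ there by their left limits. At a right endpoint we use right limits.

**Lemma 3.1** *Let $u$ satisfy (H). Then $a$ is nonincreasing and $b$ is nondecreasing. The map $X(\cdot,t)$ sends $(-\infty,a(t))$ onto $(-\infty,\varphi(t))$ and $(b(t),\infty)$ onto $(\varphi(t),\infty)$, with inverse $Y(\cdot,t)$. On these half-lines,*
$$
u(X(y,t),t)=u^0(y),\qquad \partial_yX(y,t)\ge\kappa\ \text{ a.e.}, \tag{3.1}
$$
*with $\kappa\in(0,1]$ independent of $t$. In particular, $u^-=u^0(a)$ and $u^+=u^0(b)$. Finally, at each time $t$,*
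$$
\big(u^0(a)-u^0(b)\big)\int_a^b\big(u^0(y)-u^0(b)\big)\,dy=t\,[u]^2\big(f'(u^-)-\varphi'\big)\ge0. \tag{3.2}
$$

**Proof.** Let $K$ be a Lipschitz constant of $f'(u)$ on $Q^\pm$. From a point $(x,t)\in Q^-$, solve $\xi'(r)=f'(u(\xi(r),r))$ backwards. While this curve is in $Q^-$, the inequality $\varphi'\le f'(u^-)$ gives $(\varphi-\xi)'\le K(\varphi-\xi)$. Hence $\varphi-\xi\ge e^{-KT}(\varphi(t)-x)>0$, and the curve stays in $Q^-$ down to $r=0$.

A Lipschitz solution is constant along such curves. Indeed, the flow is locally bi-Lipschitz, so the chain rule applies on almost every trajectory, and continuity gives the others. Thus $\xi$ is a straight line issuing from $Y(x,t)$, and
$$u(x,t)=u^0(Y(x,t)),\qquad X(Y(x,t),t)=x.$$

It follows that $Y(\cdot,t)$ is injective on $(-\infty,\varphi(t))$. It is Lipschitz with constant $1/\kappa:=1+KT$, and it tends to $-\infty$ at $-\infty$. It is therefore an increasing bijection onto $(-\infty,a(t))$, which gives (3.1). A characteristic lying in $Q^-$ at time $t$ lies there at all earlier times, so $a$ is nonincreasing. The right side is symmetric.

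Between the characteristics issuing from $y_1<a(t)$ and $y_2>b(t)$, the mass of $u$ changes at the constant rate $F(u^0(y_2))-F(u^0(y_1))$, where $F(k)=kf'(k)-f(k)$. As $y_1\to a(t)$ and $y_2\to b(t)$, the mass at time $t$ tends to zero. Hence $\int_a^bu^0=-t[F(u)]$. Subtracting $u^+(b-a)=-tu^+[f'(u)]$ and using (2.1), we obtain
$$\int_a^b(u^0-u^+)\,dy=t\,[u]\,\big(\varphi'-f'(u^-)\big).$$
Multiplication by $-[u]$ gives (3.2). ∎

The lemma applies to each $u_\varepsilon$. The constant $\kappa$ will only be used for $\varepsilon=0$.

## 4 Proof of the linearization theorem

### 4.1 The tangent vector

We prove part (a) in four steps. In steps 1 and 2 we compare the absorbed intervals. In step 3 we extend the two sides of the solution and obtain the uniform Lipschitz bound. In step 4 we compute the tangent vector.

The case $t=0$ is trivial, so let $0<t\le T$. Constants $C$ do not depend on $\varepsilon$. Note that $X_\varepsilon\to X$ uniformly as $\varepsilon\to0$.

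**Step 1.** *As $\varepsilon\to0$, we have $a_\varepsilon(t)\to a(t)$, $b_\varepsilon(t)\to b(t)$ and $\varphi_\varepsilon(t)\to\varphi(t)$.*

Let $0<s<t$, and suppose that $a_\varepsilon(t)\ge c>a(s)$ along a sequence $\varepsilon\to0$. Then $X_\varepsilon(\cdot,t)$ is increasing on $(-\infty,c)$, so
$$X_\varepsilon(y,s)=\Big(1-\frac st\Big)y+\frac st\,X_\varepsilon(y,t)$$
has slope at least $1-s/t$ there. Since $c\le a_\varepsilon(s)$, the identity in (3.1) shows that the functions $u_\varepsilon(\cdot,s)$ are uniformly Lipschitz on $(-\infty,X_\varepsilon(c,s))$. For small $\varepsilon$ these half-lines contain a fixed neighborhood of $\varphi(s)$, because
$$X_\varepsilon(c,s)\ge X_\varepsilon(a(s),s)+(1-s/t)(c-a(s)),\qquad X_\varepsilon(a(s),s)\to\varphi(s).$$
By (2.2), $u(\cdot,s)$ then has no jump at $\varphi(s)$, a contradiction. Thus $\limsup a_\varepsilon(t)\le a(s)$. Letting $s\to t$ we get $\limsup a_\varepsilon(t)\le a(t)$. Symmetrically, $\liminf b_\varepsilon(t)\ge b(t)$.

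The intervals $[a_\varepsilon(t),b_\varepsilon(t)]$ contain $\varphi^0$ and have bounded length. Let $(\alpha,\beta)$ be any limit point of their endpoints. Since $X_\varepsilon(\cdot,t)$ equals $\varphi_\varepsilon(t)$ at both endpoints, $X(\alpha,t)=X(\beta,t)$. On the other hand, $\alpha\le a(t)$ and $\beta\ge b(t)$, so $X(\alpha,t)\le\varphi(t)\le X(\beta,t)$. Equality must hold, and (3.1) gives $\alpha=a(t)$ and $\beta=b(t)$. Finally, $\varphi_\varepsilon(t)=X_\varepsilon(a_\varepsilon(t),t)\to\varphi(t)$.

**Step 2.** *If $0<s<t$, then for all sufficiently small $\varepsilon$,*
$$
[a(s),b(s)]\subset[a_\varepsilon(t),b_\varepsilon(t)]. \tag{4.1}
$$

By the symmetry $(x,f,g)\to(-x,-f,-g)$, it suffices to show that $a_\varepsilon(t)\le a(s)$. This follows from step 1 if $a(t)<a(s)$, and it is trivial if $a(s)=\varphi^0$.

In the remaining case, $a$ equals a constant $A<\varphi^0$ on $[s,t]$. On this interval $\varphi(r)=A+rf'(u^0(A))$, so the shock is sonic: $\varphi'=f'(u^-)$. By (3.2),
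$$
\int_A^\beta\big(u^0(y)-u^0(\beta)\big)\,dy=0\qquad\text{for all }\beta\in[b(s),b(t)]. \tag{4.2}
$$
The function $b$ is not constant on $[s,t]$, since
$$0<b(r)-A=r\big(f'(u^0(A))-f'(u^0(b(r)))\big).$$
Choose $r\in(s,t)$ with $b(s)<b(r)<b(t)$, and put $\alpha=a_\varepsilon(r)$ and $\beta=b_\varepsilon(r)$. By step 1, $\alpha\to A$ and $\beta\to b(r)$, so (4.2) applies for small $\varepsilon$. Combining it with (3.2) for $u_\varepsilon$, we find
$$
0\le\big(u^0(\alpha)-u^0(\beta)\big)\int_\alpha^A\big(u^0(y)-u^0(\beta)\big)\,dy=(A-\alpha)\big([u](r)^2+o(1)\big).
$$
Therefore $a_\varepsilon(t)\le\alpha\le A=a(s)$ for small $\varepsilon$.

**Step 3.** *The path is a regular variation.*

Since $u^0$ is piecewise Lipschitz and $f,g\in C^2$, (3.1) gives, for a.e. $y\notin[a(s),b(s)]$,
$$
\partial_yX_\varepsilon(y,t)\ge\partial_yX(y,s)-C(t-s+\varepsilon)\ge\kappa/2, \tag{4.3}
$$
provided that $t-s$ and $\varepsilon$ are small. Fix such an $s<t$ and define
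$$u^0_-(y)=u^0(\min\{y,a(s)\}),\qquad u^0_+(y)=u^0(\max\{y,b(s)\}).$$
These functions are Lipschitz and of bounded variation on $\mathbb R$. By (4.3), the maps $y\mapsto y+tf_\varepsilon'(u^0_\pm(y))$ have slope at least $\kappa/2$ on all of $\mathbb R$. Hence
$$
v^\pm_\varepsilon\big(y+tf'_\varepsilon(u^0_\pm(y))\big)=u^0_\pm(y) \tag{4.4}
$$
defines functions $v_\varepsilon^\pm$ of bounded variation on $\mathbb R$, which are Lipschitz uniformly in $\varepsilon$. By (4.1) and Lemma 3.1, for all small $\varepsilon\ge0$,
$$
u_\varepsilon(x,t)=v^\pm_\varepsilon(x)\qquad\text{if }\pm(x-\varphi_\varepsilon(t))>0. \tag{4.5}
$$

This is the uniform Lipschitz bound. The first component of the path is continuous by (2.2). The second is continuous by step 1, whose proof applies equally when $\varepsilon$ tends to any small $\varepsilon_1\ge0$.

**Step 4.** *Computation of the tangent vector.*

We omit $t$ from the arguments and, at first, the sign $\pm$. Comparing (4.4) with its case $\varepsilon=0$ gives the shear identity
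$$v_\varepsilon(x)=v(x-h),\qquad h=\varepsilon t\,g'(v_\varepsilon(x)).$$
Thus $|v_\varepsilon-v|\le C\varepsilon$, and so $|h-\varepsilon tg'(v(x))|\le C\varepsilon^2$. Consequently, for a.e. $x$,
$$
\big|v_\varepsilon-v+\varepsilon t\,g'(v)v'\big|(x)\le\int_{|z|\le C\varepsilon}|v'(x+z)-v'(x)|\,dz+C\varepsilon^2|v'(x)|.
$$
We integrate in $x$. Since $v'\in L^1(\mathbb R)$ and translations are continuous in $L^1$,
$$
\frac{v^\pm_\varepsilon-v^\pm}{\varepsilon}\longrightarrow-t\,\partial_x\big(g(v^\pm)\big)\qquad\text{in }L^1(\mathbb R). \tag{4.6}
$$

Now write (4.5) as
$$
u_\varepsilon=v_\varepsilon^-\mathbf 1_{\{x<\varphi\}}+v_\varepsilon^+\mathbf 1_{\{x>\varphi\}}-(v_\varepsilon^+-v_\varepsilon^-)\,\chi_{\varphi,\varphi_\varepsilon}. \tag{4.7}
$$
Since $\varphi_\varepsilon\to\varphi$, we have $v_\varepsilon^+-v_\varepsilon^-\to[u]$ uniformly between $\varphi$ and $\varphi_\varepsilon$. Together with (4.6), this gives
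$$
u_\varepsilon-u=\varepsilon\,\delta u-[u]\,\chi_{\varphi,\varphi_\varepsilon}+o\big(\varepsilon+|\varphi_\varepsilon-\varphi|\big)\qquad\text{in }L^1(\mathbb R). \tag{4.8}
$$

Integrate (4.8) over $\mathbb R$. The left side gives zero, by conservation of mass. As $u$ tends to $0$ at $\pm\infty$, we have $\int\delta u\,dx=t[g(u)]$. Hence
$$[u]\,(\varphi_\varepsilon-\varphi)=\varepsilon t\,[g(u)]+o\big(\varepsilon+|\varphi_\varepsilon-\varphi|\big).$$
Since $[u]\ne0$, it follows that $\varphi_\varepsilon-\varphi=\varepsilon\,\delta\varphi+o(\varepsilon)$. Substituting this in (4.8) proves part (a). ∎

### 4.2 The linearized system

Part (b) involves only the unperturbed solution.

*The pair (2.5) solves (2.4).* Let $W=t\,g(u)$, which is Lipschitz on $Q^\pm$ and vanishes at $t=0$. Using $\partial_tu=-f'(u)\partial_xu$ in $Q^\pm$, we find
$$\delta u=-\partial_xW,\qquad f'(u)\delta u+g(u)=\partial_tW,\qquad [u]\,\delta\varphi=[W].$$
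The integrand on the left of (2.4) is therefore $\partial_t(W\partial_x\psi)-\partial_x(W\partial_t\psi)$. Green's formula on $Q^-$ and $Q^+$ turns its integral into $\int_0^T[W]\frac d{dt}\psi(\varphi(t),t)\,dt$, as required.

*Continuity in time.* This is clear for $\delta\varphi$. By Lemma 3.1, $\delta u(\cdot,t)=G_t\circ Y(\cdot,t)$, where
$$G_t=-t\,\frac{(g(u^0))'}{\partial_yX(\cdot,t)}\ \text{ outside }[a(t),b(t)],\qquad G_t=0\ \text{ inside}.$$
By (3.1) and dominated convergence, $t\mapsto G_t$ is continuous in $L^1$. The operators $G\mapsto G\circ Y(\cdot,t)$ are uniformly bounded on $L^1$, because $\partial_yX$ is bounded. They depend continuously on $t$ for each $G\in C_c(\mathbb R)$, and hence, by density, for each $G\in L^1$. Thus $\delta u\in C([0,T];L^1)$.

*Uniqueness.* Let $(w,\theta)$ be the difference of two solutions, and fix $t$. By mollification and a cutoff in time, (2.4) gives
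$$\int_{\mathbb R}w(x,t)\psi(x,t)\,dx=\int_0^t\!\!\int_{\mathbb R}w\,\big(\partial_r\psi+f'(u)\partial_x\psi\big)\,dx\,dr$$
for every compactly supported Lipschitz function $\psi$ on $\mathbb R\times[0,t]$ that vanishes near $\Sigma$.

Take $\psi=\zeta\circ Y$, with $\zeta$ Lipschitz and compactly supported in $\mathbb R\setminus[a(t),b(t)]$. This function vanishes near $\Sigma$, by the monotonicity of $a$ and $b$. It is constant on characteristics, so the right side is zero. By Lemma 3.1, $\psi(\cdot,t)$ can be any Lipschitz function with compact support in $\mathbb R\setminus\{\varphi(t)\}$. Hence $w=0$.

Now (2.4) gives $\int_0^T[u]\,\theta\,\omega'\,dt=0$ for all $\omega\in C_c^\infty([0,T))$, so $\theta=0$. This completes the proof of Theorem 2.1. ∎

## 5 Sensitivity of $J$ in the presence of a shock

We now recover Theorems 4.4 and 5.1 of [5]. In this section everything is evaluated at $t=T$.

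**Theorem 5.1** *Under the hypotheses of Theorem 2.1, assume that $u^d\in L^2(\mathbb R)$ has finite one-sided limits at $\varphi(T)$. Let $d$ be its right limit if $\delta\varphi(T)\ge0$, and its left limit otherwise. Then*
$$
\lim_{\varepsilon\to0^+}\frac{J(f_\varepsilon)-J(f)}{\varepsilon}=-T\int_{x\ne\varphi(T)}\partial_x(g(u))\,(u-u^d)\,dx-T\,[g(u)]\Big(\frac{u^-+u^+}{2}-d\Big). \tag{5.1}
$$
*Moreover, $\delta\varphi(T)=0$ if and only if $[g(u)]=0$, and in that case the last term vanishes.*

**Remark 5.1** The factor $\frac12(u^-+u^+)-d$ is the quotient $\eta/[u]$ in formula (4.43) of [5].

**Proof (of Theorem 5.1).** Let $\bar u_\varepsilon$ be the sum of the first two terms on the right of (4.7). By (4.5),
$$
J(f_\varepsilon)=\frac12\|\bar u_\varepsilon-u^d\|_{L^2}^2-\int_\varphi^{\varphi_\varepsilon}(v_\varepsilon^+-v_\varepsilon^-)\Big(\frac{v_\varepsilon^-+v_\varepsilon^+}2-u^d\Big)dx.
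$$
The quotients $(\bar u_\varepsilon-u)/\varepsilon$ are uniformly bounded and converge to $\delta u$ in $L^1$, hence also in $L^2$. So the first term equals $J(f)+\varepsilon\int(u-u^d)\,\delta u\,dx+o(\varepsilon)$.

Since $\varphi_\varepsilon-\varphi=\varepsilon\,\delta\varphi+o(\varepsilon)$, the last integral equals
$$\varepsilon\,\delta\varphi\,[u]\Big(\frac{u^-+u^+}2-d\Big)+o(\varepsilon).$$
This includes the case $\delta\varphi=0$, because $u^d$ is bounded near $\varphi$. Both assertions now follow from (2.5). ∎

## 6 Conclusions

For a family of solutions with a single shock, the two components of the tangent vector with respect to the flux have elementary origins. The variation of the profile is the derivative of a shear, and the displacement of the shock is the one that restores the total mass. Neither the differential equation nor the Rankine–Hugoniot condition has to be differentiated in $\varepsilon$, and the linearized system is checked afterwards. The uniform Lipschitz bound follows from the inclusion (4.1), which holds also for nonconvex fluxes and sonic shocks.

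## 7 Appendix

Here we give a condition on $u$ alone that implies the hypothesis of Theorem 2.1. The argument is the usual one of extending and gluing, as in [8].

Let $D^2f(p,k,q)$ be the second divided difference of $f$. It is one half of an average of $f''$, so it is continuous in $(p,k,q)$ and in $f\in C^2$. Given the Rankine–Hugoniot condition, the inequality in (2.1) is equivalent to $[u]\,D^2f(u^-,k,u^+)\le0$. We call the shock *strictly admissible* if, for all $t\in[0,T]$,
$$
[u]\,D^2f(u^-,k,u^+)<0\quad\text{for all $k$ in the closed interval with endpoints }u^\pm(t). \tag{7.1}
$$
Every entropy shock has this property when $f''$ does not vanish.

**Proposition 7.1** *Let $f,g\in C^2(\mathbb R)$. If $u$ satisfies (H) and (7.1), then $u_\varepsilon$ satisfies (H) for all sufficiently small $\varepsilon\ge0$.*

**Proof.** Taking $k=u^-$ in (7.1) gives $f'(u^-)>\varphi'$. As seen in step 2, $a$ can then be constant on no interval, so it is strictly decreasing. Extend it by $a(t)=\varphi^0-t$ for $t<0$.

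Let $\tilde u^0$ equal $u^0$ for $y<\varphi^0$ and $u^-(0)$ for $y\ge\varphi^0$, and set $\tilde X_\varepsilon(y,t)=y+tf'_\varepsilon(\tilde u^0(y))$. As in (4.3), there is $\sigma>0$ such that, for small $\varepsilon$,
$$\partial_y\tilde X_\varepsilon\ge\kappa/2\qquad\text{for a.e. }y<a(t-\sigma),\quad 0\le t\le T.$$
Since $a(t-\sigma)-a(t)$ has a positive minimum on $[0,T]$, there is $\rho>0$ with $\tilde X_\varepsilon(a(t-\sigma),t)\ge\varphi(t)+\rho$ for small $\varepsilon$.

Therefore $z_\varepsilon^-(\tilde X_\varepsilon(y,t),t)=\tilde u^0(y)$ defines a solution of the equation with flux $f_\varepsilon$ on $\{x<\varphi(t)+\rho\}$. These solutions are uniformly Lipschitz, $|z_\varepsilon^--z^-|\le C\varepsilon$, and $z^-=u$ on $Q^-$. Construct $z^+_\varepsilon$ on $\{x>\varphi(t)-\rho\}$ in the same way.

After reducing $\rho$, for small $\varepsilon$ the values $z_\varepsilon^-$ and $z_\varepsilon^+$ stay uniformly apart in the strip $|x-\varphi(t)|<\rho$, and they satisfy (7.1) there with flux $f_\varepsilon$. Consider
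$$
\varphi_\varepsilon'(t)=\frac{f_\varepsilon(z^+_\varepsilon)-f_\varepsilon(z_\varepsilon^-)}{z_\varepsilon^+-z_\varepsilon^-}\,(\varphi_\varepsilon(t),t),\qquad\varphi_\varepsilon(0)=\varphi^0.
$$
In the strip, the right side is uniformly Lipschitz and lies within $C\varepsilon$ of its value for $\varepsilon=0$. For $\varepsilon=0$ the solution is $\varphi$. By Gronwall's lemma, $\varphi_\varepsilon$ exists on $[0,T]$ and remains in the strip.

The function equal to $z_\varepsilon^\pm$ for $\pm(x-\varphi_\varepsilon(t))>0$ has initial datum $u^0$ and the regularity in (H). It solves the equation a.e. and satisfies (2.1) with flux $f_\varepsilon$. By uniqueness of the entropy solution, it is $u_\varepsilon$. ∎
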